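# The whole error curve of a tensor method: a sharp summability bound in smooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be convex, with an $M_p$-Lipschitz derivative of order $p\ge2$ and a minimizer within distance $R$ of the starting point. The Monteiro–Svaiter–Nesterov method and its successors have error $O(M_pR^{p+1}k^{-(3p+1)/2})$ after $k$ iterations. This is optimal if $k$ is fixed before the function is chosen. Under the same assumptions we prove a stronger bound for the whole run. Our method knows only $p$ and $M_p$, and makes one exact tensor step and one extra first-order call per iteration. Its errors $e_k$ satisfy
$$\sum_{k\ge1}\Big(\frac{(p-1)!}{M_p}\,\max\Big\{1,\frac{k}{6p+2}\Big\}^{p}e_k\Big)^{\frac2{p+1}}\le 2R^2 .$$
Conversely, any nonincreasing sequence for which this sum is at most $10^{-5}R^2$ can be forced on any given method at all steps simultaneously. The converse holds for randomized methods in $\ell_2$, and for the first $N$ calls of deterministic methods in dimension at least $5N$. Consequently, on every fixed function and for most accuracies on a logarithmic scale, the method beats the worst-case complexity by a factor of order $\log^{(p+1)/(3p+1)}(1/\varepsilon)$, and this power is best possible. We also determine the dimension-free worst-case complexity up to constants independent of $p$.

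**Keywords:** tensor methods, convex optimization, Monteiro–Svaiter acceleration, lower bounds.

## 1. Introduction

Let $\mathcal H$ be $\mathbb R^d$ or $\ell_2$. We study the problem
$$f(x)\to\min_{x\in\mathcal H},\tag{1}$$
where $f$ is convex and, for an integer $p\ge2$ and a constant $M_p>0$,
$$\|\nabla^pf(x)-\nabla^pf(y)\|\le M_p\|x-y\|,\qquad x,y\in\mathcal H.\tag{2}$$
Tensors carry the operator norm. We assume that some minimizer $x_*$ satisfies $\|x_0-x_*\|\le R$, where $x_0$ is the starting point. Such functions are called *admissible*. For an accuracy $\varepsilon>0$ we write
$$f_*=f(x_*),\qquad \kappa=\frac{M_pR^{p+1}}{\varepsilon},\qquad L=\frac{M_p}{(p-1)!}.$$

A *method* sends queries $q_1,q_2,\dots$ to an oracle that returns $f$ and its derivatives up to order $p$. After the $n$-th call it names an answer $\hat x_n$. In a randomized method these points are measurable functions of a random seed and the earlier replies.

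Our aim is to describe, up to absolute constants, which sequences of errors an admissible function can force on the best method.

## 2. Formulation of the question

Theorem 1 of [Gasnikov et al., 2018] extends the second-order result of [Monteiro, Svaiter, 2013]. It states that the Monteiro–Svaiter–Nesterov method reaches accuracy $\varepsilon$ in
$$O\big(\kappa^{2/(3p+1)}\big)\tag{3}$$
iterations. Each iteration searches for a proximal parameter, which costs at most a logarithmic factor [Gasnikov et al., 2019].

That factor was removed in [Kovalev, Gasnikov, 2022] and [Carmon et al., 2022]. The first of these methods takes $R$ as an input and makes at most $5D_p\kappa^{2/(3p+1)}+7$ tensor steps. Its explicit constant $5D_p$ is about $21$ for $p=2$ and tends to about $18.4$. More recent work treats other cost models and function classes, such as lazy Hessians [Zhang et al., 2026] and generalized smoothness [Agafonov et al., 2026].

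For a single prescribed $\varepsilon$ and fixed $p$, the order of (3) cannot be improved in high dimension [Arjevani et al., 2019; Nesterov, 2021], even by randomization [Garg et al., 2021; Dorn, 2026]. These lower bounds leave two matters open.

First, their hard functions are built for one horizon. They do not say whether one function can be equally hard at many horizons. For $p=1$ it cannot: suitable fast gradient methods satisfy $\sum_k k\,e_k<\infty$ and $e_k=o(k^{-2})$ [Chambolle, Dossal, 2015; Su et al., 2016; Attouch, Peypouquet, 2016].

Second, their constants depend on $p$. For example, the explicit bound of [Nesterov, 2021] gives a number of calls of order $p^{-2/3}\kappa^{2/(3p+1)}$, so its ratio to the upper bound tends to zero as $p$ grows.

Both matters are parts of one question. Call a nonincreasing sequence $(\varepsilon_n)_{n\ge1}$ of nonnegative numbers *unavoidable* if, for every method on $\ell_2$, some admissible $f$ satisfies, with probability at least $1/2$,
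$$f(\hat x_n)-f_*\ge\varepsilon_n\quad\text{for all }n\ge1.$$

**Question.** Which sequences are unavoidable?

The answer uses the quantities
$$\nu=6p+2,\qquad \theta_k=\min\Big\{1,\frac\nu k\Big\},\qquad 
S\big((\varepsilon_k)\big)=\sum_{k\ge1}\Big(\frac{\varepsilon_k}{L\theta_k^{\,p}}\Big)^{\frac2{p+1}}.\tag{4}$$

## 3. Scheme of the method

We use the tensor step of [Nesterov, 2021]:
$$T(x)\in\operatorname*{Argmin}_{y\in\mathcal H}\Big\{\sum_{i=0}^p\frac1{i!}\nabla^if(x)[y-x]^i+\frac{pM_p}{(p+1)!}\|y-x\|^{p+1}\Big\}.$$

**Proposition 1** (see Theorem 1 and Lemma 1 of [Nesterov, 2021]). *This auxiliary problem is convex and has a solution. Let $z=T(x)$, $h=\|z-x\|$ and $\lambda=Lh^{p-1}$. Then $f(z)\le f(x)$ and*
$$\|\nabla f(z)+\lambda(z-x)\|\le\frac{\lambda h}{p},\qquad 0\le\lambda\le Lh^{p-1}.\tag{5}$$

*Proof.* By (2), the Hessian of the Taylor polynomial at $y$ differs from $\nabla^2f(y)\succeq0$ by at most $L\|y-x\|^{p-1}$. The Hessian of the regularizer is at least $L\|y-x\|^{p-1}I$. Thus the model is convex. It is also continuous and coercive, so it has a minimizer. It majorizes $f$ and equals $f$ at $x$, which gives $f(z)\le f(x)$. At $z$ the gradient of the Taylor polynomial is $-\lambda(z-x)$, and it differs from $\nabla f(z)$ by at most $M_ph^p/p!=\lambda h/p$. ∎

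The method fixes the averaging coefficients $\theta_k$ in advance and chooses the weight $a_k$ after seeing the tensor step. The weight is capped so that the accumulated weight $A_k$ cannot grow too quickly. Only half of $a_k$ is added to $A_k$. The other half pays for the current error.

**Algorithm 1.**

*Input:* $x_0$, $p$, $M_p$. Put $y_0=u_0=x_0$ and $A_0=0$.

*For* $k=1,2,\dots$:

1. Compute
$$x_k=(1-\theta_k)y_{k-1}+\theta_ku_{k-1},\qquad z_k=T(x_k),\qquad \lambda_k=L\|z_k-x_k\|^{p-1}.$$
If $\lambda_k=0$, then $z_k$ is a minimizer; put $y_i=z_k$ for all $i\ge k$ and stop.
2. Put
$$a_k=\begin{cases}\dfrac1{\theta_k\lambda_k},&k\le\nu,\\[3mm] \min\Big\{\dfrac1{\theta_k\lambda_k},\ \dfrac{2\theta_kA_{k-1}}{2-\theta_k}\Big\},&k>\nu.\end{cases}$$
3. Put $A_k=A_{k-1}+a_k/2$ and $u_k=u_{k-1}-a_k\nabla f(z_k)$.
4. Let $y_k$ be whichever of $y_{k-1}$ and $z_k$ has the smaller value of $f$.

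An iteration makes one call of order $p$ at $x_k$ and one first-order call at $z_k$. It solves exactly one auxiliary problem. Neither $R$ nor $\varepsilon$ is used.

**Theorem 1.** *For every $p\ge2$ and every admissible $f$, the errors $e_k=f(y_k)-f_*$ of Algorithm 1 are nonincreasing and satisfy*
$$S\big((e_k)\big)\le2R^2.\tag{6}$$

**Theorem 2.** *Let $p\ge2$, and let $(\varepsilon_n)$ be nonincreasing and nonnegative, with $S\big((\varepsilon_n)\big)\le10^{-5}R^2$.*

1. *For every randomized method on $\ell_2$ and every $\eta>0$, there is an admissible $f$ such that, with probability at least $1-\eta$, $f(\hat x_n)-f_*\ge\varepsilon_n$ for all $n\ge1$.*
2. *For every deterministic method on $\mathbb R^d$ with $d\ge5N$, there is an admissible $f$ such that $f(\hat x_n)-f_*\ge\varepsilon_n$ for all $1\le n\le N$.*

To count oracle calls in Theorem 1, let the method answer $\hat x_1=z_1$ and $\hat x_n=y_{\lfloor n/2\rfloor}$ for $n\ge2$. For $n\ge k$ we have $\theta_k/\theta_n\le n/k$, so this change multiplies the sum (4) by at most $1+2^2+3^2=14$. The question of Section 2 therefore has the following answer:
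$$S\le10^{-5}R^2\ \Longrightarrow\ \text{the sequence is unavoidable}\ \Longrightarrow\ S\le28R^2 .$$

## 4. Discussion of the results

Put $\alpha=\frac{3p+1}{p+1}$. Since $1/\theta_k\ge k/\nu$, inequality (6) implies
$$\alpha\sum_{k\ge1}k^{\alpha-1}\Big(\frac{e_k}{M_pR^{p+1}}\Big)^{\frac2{p+1}}\le2\alpha\Big(\frac{\nu^p}{(p-1)!}\Big)^{\frac2{p+1}}\le12^{\alpha}.\tag{7}$$
To check the last inequality, raise it to the power $p+1$. Use $2\alpha\le6$, $\nu^{2p}\le(6p)^{2p}\mathrm e^{2/3}$ and Stirling's bound $((p-1)!)^2\ge2\pi p^{2p-1}\mathrm e^{-2p}$. The ratio of the left side to the right side is then at most
$$\frac{\mathrm e^{2/3}}{4\pi}\,p\Big(\frac{\mathrm e^2}8\Big)^p\le\frac{\mathrm e^{2/3}}{4\pi}\cdot\frac1{\mathrm e\ln(8/\mathrm e^2)}<1 .$$

### A logarithmic gain for most accuracies

Let $N_j$ be the first $k\ge1$ at which Algorithm 1 reaches the accuracy $2^{-j}M_pR^{p+1}$. This accuracy corresponds to $\kappa_j=2^j$. Estimate (3) says that the ratios $N_j/\kappa_j^{2/(3p+1)}$ are bounded. For Algorithm 1 they are also summable to the power $\alpha$.

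**Corollary 1.** *For every admissible $f$,*
$$\sum_{j\ge1}\Big(\frac{N_j-1}{12\,\kappa_j^{2/(3p+1)}}\Big)^{\alpha}\le p+1.\tag{8}$$
*Hence, for all $J\ge1$ and $\delta\in(0,1)$, all but at most $\delta J$ of the indices $j\le J$ satisfy*
$$N_j\le1+12\Big(\frac{p+1}{\delta J}\Big)^{\frac{p+1}{3p+1}}\kappa_j^{\frac2{3p+1}}.\tag{9}$$
*Conversely, for every method on $\ell_2$ and every $J$, there is an admissible $f$ on which, with probability at least $1/2$, the method needs at least $c_pJ^{-\frac{p+1}{3p+1}}\kappa_j^{\frac2{3p+1}}$ calls for every $j\le J$. Here $c_p>0$ depends only on $p$.*

*Proof.* Put $\bar e_k=e_k/(M_pR^{p+1})$. We have $(N_j-1)^\alpha\le\alpha\sum_{k<N_j}k^{\alpha-1}$, and $k<N_j$ means $2^{-j}<\bar e_k$. Therefore
$$\sum_j(N_j-1)^\alpha2^{-\frac{2j}{p+1}}\le\alpha\sum_kk^{\alpha-1}\sum_{j:\,2^{-j}<\bar e_k}2^{-\frac{2j}{p+1}}\le\frac{\alpha\sum_kk^{\alpha-1}\bar e_k^{\,2/(p+1)}}{1-2^{-2/(p+1)}}.$$
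The denominator is at least $1/(p+1)$, so (7) gives (8). Markov's inequality gives (9).

For the converse, take $\varepsilon_n=cM_pR^{p+1}J^{-(p+1)/2}n^{-(3p+1)/2}$ for $n\le2^J$, and $\varepsilon_n=0$ afterwards. Since $1/\theta_n\le n$ and $\sum_{n\le2^J}1/n\le2J$, we get $S\le2(c\,(p-1)!)^{2/(p+1)}R^2$. Theorem 2 applies for a small $c\le1$ depending only on $p$. Finally, $\varepsilon_n>2^{-j}M_pR^{p+1}$ whenever $j\le J$ and $n<(c\kappa_jJ^{-(p+1)/2})^{2/(3p+1)}$. ∎

For $p=2$, the complexity $O(\kappa^{2/7})$ thus becomes $O(\kappa^{2/7}\log^{-3/7}\kappa)$ outside any fixed fraction of the dyadic accuracies. The exceptional accuracies depend on $f$. The known lower bounds show that exceptions must be allowed.

**Corollary 2.** *For every admissible $f$, Algorithm 1 satisfies*
$$e_k=o\big(k^{-\frac{3p+1}2}\big),\qquad \liminf_{k\to\infty}\,k^{\frac{3p+1}2}(\ln k)^{\frac{p+1}2}e_k=0 .$$
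*On $\ell_2$, no method has the second property for all admissible $f$ with a larger power of the logarithm.*

*Proof.* By monotonicity, the terms of (7) with indices between $k/2$ and $k$ add up to at least a constant times $k^\alpha e_k^{2/(p+1)}$. This quantity therefore tends to zero. If the lower limit were positive, the series (7) would dominate a multiple of $\sum 1/(k\ln k)$, which diverges. For $b>(p+1)/2$ and small $c>0$, Theorem 2 applies to $\varepsilon_n=c\,n^{-(3p+1)/2}\ln^{-b}(n+1)$. ∎

### The worst case, uniformly in the order

**Corollary 3.** *Put*
$$\Psi=\min\Big\{12\,\kappa^{\frac2{3p+1}},\ 2\Big(\frac{\kappa}{(p-1)!}\Big)^{\frac2{p+1}}\Big\}.$$
*Algorithm 1 reaches accuracy $\varepsilon$ on every admissible $f$ within $\lceil\Psi\rceil$ iterations. If $1\le N\le10^{-6}\Psi$, then every method on $\ell_2$ has error greater than $\varepsilon$ after $N$ calls on some admissible $f$, with probability at least $1/2$. For each fixed $p$ and all sufficiently large $\kappa$, the same lower bound holds for $N=\lfloor\frac13\kappa^{2/(3p+1)}\rfloor$.*

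*Proof.* Suppose $e_N>\varepsilon$. Then (7) gives $N^\alpha\kappa^{-2/(p+1)}<12^\alpha$, and (6) gives $N(\varepsilon/L)^{2/(p+1)}<2R^2$. Thus $N<\Psi$.

For the lower bound, take $\varepsilon_n=2\varepsilon$ for $n\le N$ and zero afterwards. Using $\nu^p\ge(p-1)!$ and $\alpha\ge2$, we obtain
$$\frac S{R^2}\le2\max\Big\{N\Big(\frac{(p-1)!}\kappa\Big)^{\frac2{p+1}},\ N^\alpha\kappa^{-\frac2{p+1}}\Big\}\le10^{-5}.$$
Theorem 2 applies. The constant $1/3$ is proved at the end of Section 6. ∎

This recovers (3) with the constant $12$, without a parameter search and without knowledge of $R$. It also closes the gap of order $p^{2/3}$ described in Section 2. The second term of $\Psi$ is the familiar rate of non-accelerated extragradient tensor methods. Corollary 3 shows that this rate is optimal when the number of steps is $O(p)$.

Uniformity in $p$ is useful even without high derivatives, because the proof of Theorem 1 uses only convexity and (5). Suppose that $f$ is convex, differentiable and $G$-Lipschitz, and that an oracle returns a minimizer $z$ of $f$ over the ball of radius $r\le R$ around $x$. Then (5) holds for every $p$, with $\lambda=\|\nabla f(z)\|/r$ and $L=G/r^p$.

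Use these $z$ and $\lambda$ in Algorithm 1, with $p=\max\{2,\lceil\ln(GR/\varepsilon)\rceil\}$. The role of $\kappa$ is played by $(p-1)!\,LR^{p+1}/\varepsilon\le(\mathrm epR/r)^p$. Hence $\lceil12(\mathrm epR/r)^{2/3}\rceil$ iterations suffice. The logarithm enters with the power $2/3$, compared with the power $1$ in Theorem 1 of [Carmon et al., 2022].

### Relation to earlier techniques

The potential in Section 5 is that of [Monteiro, Svaiter, 2013]. Reducing a weight after the step, and keeping the better of two points, come from [Carmon et al., 2022]. A related search-free schedule appears in [Adil et al., 2024]. Withholding part of the weight to obtain a summable error is the device behind the first-order results cited in Section 2.

That device alone suggests the bound $\sum k^{(3p-1)/2}e_k<\infty$, which would give only the first power of the logarithm in Corollary 2. The sharp exponent $2/(p+1)$ in (6) needs the additional estimate of Lemma 2.

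The hard functions in Section 6 are weighted versions of the chains in [Arjevani et al., 2019; Nesterov, 2021]. They have flat zones against randomization, as in [Woodworth, Srebro, 2016]. The new element is the choice of weights, which serves all horizons at once and gives the correct dependence on $p$.

We have not optimized the absolute constants. As in [Gasnikov et al., 2018], the auxiliary problem is assumed to be solved exactly.

## 5. Proof of the main Theorem 1

Fix $N$ such that $\lambda_1,\dots,\lambda_N>0$. If the method stops, all errors from that iteration on are zero. It therefore suffices to bound the first $N$ terms of (6).

Call iteration $k$ *free* if $a_k=1/(\theta_k\lambda_k)$, and *capped* otherwise. Define $s_k>0$ by
$$a_k=\frac1{L\theta_k^{\,p}s_k^{\,p-1}},\tag{10}$$
and put $\mu=1-p^{-2}$. All sums in this section run over indices $k\le N$.

**Lemma 1.** *We have*
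$$\sum_ka_ke_k+\mu\sum_{k\ \mathrm{free}}s_k^2\le R^2 .$$

*Proof.* Fix $k$ and drop this index from $a,\theta,\lambda,x,z$. Put $g=\nabla f(z)$, $h=\|z-x\|$ and $e_0=f(x_0)-f_*$. Squaring the first inequality in (5) gives
$$\langle g,x-z\rangle\ge\frac{\|g\|^2}{2\lambda}+\frac{\mu\lambda h^2}2.\tag{11}$$
By the definition of $x$,
$$\theta(u_{k-1}-x_*)=(x-z)+(1-\theta)(z-y_{k-1})+\theta(z-x_*).$$
Convexity and $f(z)\ge f(y_k)$ therefore give
$$\theta\langle g,u_{k-1}-x_*\rangle\ge\langle g,x-z\rangle+\theta e_k-(1-\theta)(e_{k-1}-e_k).\tag{12}$$

We also have $a(1-\theta)/\theta\le A_{k-1}$. For $k\le\nu$ the left side is zero. For $k>\nu$ it is at most $2(1-\theta)A_{k-1}/(2-\theta)$.

Multiply (12) by $a/\theta$ and use (11), $e_k\le e_{k-1}$ and $a\le1/(\theta\lambda)$:
$$a\langle g,u_{k-1}-x_*\rangle\ge\frac{a^2\|g\|^2}2+\frac{\mu a\lambda h^2}{2\theta}+ae_k-A_{k-1}(e_{k-1}-e_k).$$
Put $\Phi_k=A_ke_k+\frac12\|u_k-x_*\|^2$. Since $u_k=u_{k-1}-ag$ and $A_k=A_{k-1}+a/2$, the last inequality is equivalent to
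$$\Phi_k+\frac{ae_k}2+\frac{\mu a\lambda h^2}{2\theta}\le\Phi_{k-1}.$$

On a free iteration, $a\lambda h^2/\theta=(h/\theta)^2$. By (10) and (5), such an iteration also has $s_k^{p-1}=\lambda/(L\theta^{p-1})\le(h/\theta)^{p-1}$. It remains to sum over $k$ and use $\Phi_0\le R^2/2$ and $\Phi_N\ge0$. ∎

**Lemma 2.** *We have*
$$\sum_{k\ \mathrm{capped}}s_k^2\le\sum_{k\ \mathrm{free}}s_k^2 .$$

*Proof.* The first $\nu$ iterations are free, so assume $N>\nu$. For $k\ge\nu$ define $t_k>0$ and $P_k$ by
$$A_k=\frac1{L\theta_k^{\,p+1}t_k^{\,p-1}},\qquad P_k=kt_k^2,$$
and put $\gamma=\frac{3p+1}{p-1}$. Since $\theta_k=\nu/k$ for $k\ge\nu$,
$$\frac{P_{k-1}}{P_k}=\Big(1-\frac1k\Big)^{\gamma}\Big(\frac{A_k}{A_{k-1}}\Big)^{\frac2{p-1}},\qquad k>\nu.\tag{13}$$
For $k>\nu$, the cap in step 2 is equivalent to $a_k\le\theta_kA_k$. Thus $t_k\le s_k$, with equality on capped iterations.

On a free iteration $k>\nu$ we use only $A_k\ge A_{k-1}$. By (13) and Bernoulli's inequality, $P_{k-1}/P_k\ge1-\gamma/k$. Hence
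$$P_{k-1}-P_k\ge-\gamma t_k^2\ge-\gamma s_k^2.\tag{14}$$

On a capped iteration,
$$\frac{A_{k-1}}{A_k}=1-\frac{\theta_k}2=1-\frac{3p+1}k\le\Big(1-\frac1k\Big)^{3p+1}.$$
Now (13) gives $P_{k-1}/P_k\ge(1-1/k)^{-\gamma}\ge1+\gamma/k$. Hence
$$P_{k-1}-P_k\ge\gamma t_k^2=\gamma s_k^2.\tag{15}$$

Finally, for each $i\le\nu$ we have $A_\nu\ge a_i/2=1/(2Ls_i^{p-1})$. This gives $t_\nu^2\le4^{1/(p-1)}s_i^2$. Since $4^{1/(p-1)}\le1+\frac3{p-1}\le\gamma$, we conclude that $P_\nu\le\gamma\sum_{i\le\nu}s_i^2$.

Summing (14) and (15) over $\nu<k\le N$ now yields
$$\gamma\sum_{k\ \mathrm{capped}}s_k^2-\gamma\sum_{k>\nu,\ k\ \mathrm{free}}s_k^2\le P_\nu-P_N\le\gamma\sum_{i\le\nu}s_i^2 .\qquad∎$$

**Proof of Theorem 1.** Lemmas 1 and 2 give
$$\sum_k\Big(a_ke_k+\frac\mu2s_k^2\Big)\le R^2.$$
By (10), the weighted arithmetic–geometric mean inequality, and $\frac{p-1}{p+1}\le\mu$,
$$\Big(\frac{e_k}{L\theta_k^{\,p}}\Big)^{\frac2{p+1}}=(a_ke_k)^{\frac2{p+1}}(s_k^2)^{\frac{p-1}{p+1}}\le\frac2{p+1}a_ke_k+\frac{p-1}{p+1}s_k^2\le2\Big(a_ke_k+\frac\mu2s_k^2\Big).$$
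Summation proves (6). The errors are nonincreasing by step 4. ∎

## 6. Proof of Theorem 2

Assume $x_0=0$, and put
$$B=\frac{M_p}{2^{p+1}p!},\qquad K=\frac{pB}{p+1}=\frac{L}{2^{p+1}(p+1)}.$$
For a nonincreasing sequence $r_1\ge r_2\ge\dots\ge0$ with $r_1>0$, define
$$E_k=\sum_{i\ge k}r_i^{p+1},\qquad \xi_k=\frac{E_k}{r_k^p},\tag{16}$$
with $\xi_k=0$ when $r_k=0$.

**Lemma 3.** *Suppose that $\xi\in\ell_2$ and $1.1\|\xi\|\le R$. For every randomized method on $\ell_2$ and every $\eta>0$, there is an admissible $f$ such that, with probability at least $1-\eta$,*
$$f(\hat x_n)-f_*\ge KE_{n+1}\quad\text{for all }n\ge1.$$
*If $r_k=0$ for $k>k_0$, the same conclusion holds for $n\le N$ for every deterministic method on $\mathbb R^d$ with $d\ge k_0+2N$.*

*Proof.* **The chain.** Let $I=\{k:r_k>0\}$. For $k\in I$ and $w\in\ell_2(I)$ put
$$\beta_k=\Big(\frac{r_{k+1}}{r_k}\Big)^p\in[0,1],\qquad d_k(w)=w_k-\beta_kw_{k+1}-\frac{r_k}{10}.$$
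If $k+1\notin I$, then $\beta_k=0$ and the middle term is absent. Define
$$\psi_k(t)=\frac{t_+^{p+1}}{p+1}-r_k^pt+\frac{p\,r_k^{p+1}}{p+1},\qquad F(w)=B\sum_{k\in I}\psi_k(d_k(w)).$$
Each $\psi_k$ is convex and nonnegative, and $\psi_k(r_k)=0$. For $t\le0$ we have $B\psi_k(t)\ge Kr_k^{p+1}$. By (16), $d_k(1.1\xi)=r_k$, so $F$ attains its minimum $0$ at $1.1\xi$.

The linear terms telescope, because $r_k^p\beta_k=r_{k+1}^p$. Thus
$$F(w)=\mathrm{const}-Br_1^pw_1+\frac B{p+1}\sum_{k\in I}d_k(w)_+^{p+1}.\tag{17}$$
The linear map $D$ given by $(Dw)_k=w_k-\beta_kw_{k+1}$ has norm at most $2$. Hence, for unit vectors $h_1,\dots,h_p$,
$$\big|(\nabla^pF(w)-\nabla^pF(w'))[h_1,\dots,h_p]\big|\le Bp!\sum_k|(D(w-w'))_k|\prod_{i=1}^p|(Dh_i)_k|\le M_p\|w-w'\|.$$
It follows that, for any orthonormal system $(v_k)_{k\in I}$, the function $f(x)=F\big((\langle v_k,x\rangle)_{k\in I}\big)$ is admissible and $f_*=0$.

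**Choice of the directions.** Let $F_n$ be (17) with the summands of index $k\ge n$ deleted. It depends only on coordinates of index at most $n$. Simulate the method, answering its $n$-th query with $F_n$ in place of $F$. In this simulation the random vectors
$$q_1,\dots,q_n,\ \hat x_1,\dots,\hat x_{n-1}\tag{18}$$
depend only on the seed and on the directions $v_k$ with $k<n$.

The coordinates of any vector in $\ell_2$ tend to zero. So the coordinates of the random vectors (18) tend to zero in probability. For $n\in I$ we can therefore take as $v_n$ a standard basis vector, not used before and not depending on the seed, with the following property. With probability at least $1-\eta2^{-n}$, its inner products with all the vectors (18) are at most $r_n/20$ in absolute value.

With probability at least $1-\eta$, all these events occur. In that case $d_k\le0$ at the query $q_n$ for every $k\ge n$. The deleted summands then vanish at $q_n$ together with their derivatives up to order $p$. By induction on $n$, the simulation coincides with the true run on $f$.

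On the same event, $d_k\le0$ at $\hat x_n$ for every $k\ge n+1$. This gives $f(\hat x_n)\ge KE_{n+1}$.

For a deterministic method on $\mathbb R^d$, stop the simulation after $N$ calls. Choose each $v_n$ orthogonal to the earlier directions and to those vectors in (18) that have been produced. There are at most $k_0-1+2N<d$ constraints, and the same argument applies. ∎

**Proof of Theorem 2.** We may assume $\varepsilon_1>0$. Put
$$\sigma_k=\Big(\frac{\varepsilon_k}{L\theta_k^{\,p}}\Big)^{\frac1{p+1}},\qquad\text{so that}\qquad S=\sum_k\sigma_k^2.$$
We build one sequence for each $b\in\{1,2,4,\dots\}$ and then combine them.

**One scale.** Put $m_b=\max\{1,b/(p+2)\}$, and define $c_b\ge0$ and $r_{k,b}$ by
$$K(c_bb)^{p+1}m_b=\varepsilon_b,\qquad r_{k,b}=c_b(3b-k)_+ .$$
Let $E_{k,b}$ and $\xi_{k,b}$ be given by (16) for this sequence. For integers $t\ge1$,
$$t^{p+1}\max\Big\{1,\frac t{p+2}\Big\}\le\sum_{i=1}^ti^{p+1}\le t^{p+1}\Big(1+\frac t{p+2}\Big).\tag{19}$$
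If $b\le n<2b$, then $3b-n-1\ge b$, and the left inequality gives
$$KE_{n+1,b}\ge\varepsilon_b\ge\varepsilon_n.\tag{20}$$
With $t=3b-k\ge1$, the right inequality gives $\xi_{k,b}\le c_bm_b\,t(1+t/b)$. Therefore
$$\sum_k\xi_{k,b}^2\le(c_bm_b)^2b^3\int_0^3u^2(1+u)^2\,du\le100\,b\,(c_bbm_b)^2 .$$
Since $m_b\le6/\theta_b$ and $(p+1)6^p\le7^{p+1}$,
$$(c_bbm_b)^{p+1}=\frac{m_b^p\varepsilon_b}K\le2^{p+1}(p+1)6^p\sigma_b^{p+1}\le(14\sigma_b)^{p+1}.$$
For $k\le b$, monotonicity of $(\varepsilon_k)$ and the bound $\theta_k/\theta_b\le b/k$ give $\sigma_k\ge(k/b)\sigma_b$. Hence $b\sigma_b^2\le4\sum_{b/2<k\le b}\sigma_k^2$. Summing over the scales, we obtain
$$\sum_b\sum_k\xi_{k,b}^2\le100\cdot196\cdot4\,S=78400\,S.\tag{21}$$

**All scales.** Put
$$r_k=\Big(\sum_br_{k,b}^{p+1}\Big)^{\frac1{p+1}}.$$
This is finite by (21), because $r_{k,b}\le\xi_{k,b}$, and it is nonincreasing in $k$. Hölder's inequality gives
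$$E_k=\sum_bE_{k,b}=\sum_br_{k,b}^p\,\xi_{k,b}\le r_k^p\Big(\sum_b\xi_{k,b}^{p+1}\Big)^{\frac1{p+1}}\le r_k^p\Big(\sum_b\xi_{k,b}^2\Big)^{\frac12}.$$
Together with (21), this yields
$$(1.1\|\xi\|)^2\le1.21\cdot78400\,S\le10^5S\le R^2.$$
By (20), $KE_{n+1}\ge\varepsilon_n$ for all $n\ge1$. Lemma 3 now proves part 1.

For part 2, first replace $\varepsilon_n$ by zero for $n>N$. Then $r_k=0$ for $k\ge3N$, and Lemma 3 applies in dimension $d\ge5N$. ∎

**The constant $1/3$ in Corollary 3.** Apply Lemma 3 to $r_k=c(2N+1-k)_+$, where $c$ is chosen so that $1.1\|\xi\|=R$. For fixed $p$ and $N\to\infty$, (19) gives
$$E_{N+1}\ge\frac{c^{p+1}N^{p+2}}{p+2},\qquad \|\xi\|^2\le(1+o(1))\,\frac{32\,c^2N^5}{5(p+2)^2}.$$
Since $2.2\sqrt{32/5}<5.6$, for large $N$ we have
$$\frac{M_pR^{p+1}}{KE_{N+1}}\le5.6^{\,p+1}\,\frac{(p+1)(p-1)!}{(p+2)^p}\,N^{\frac{3p+1}2}\le5.6\cdot2.8^{\,p}\,N^{\frac{3p+1}2}<(3N)^{\frac{3p+1}2}.$$
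The middle inequality uses $(p-1)!\le(p/2)^{p-1}$ and $(1+2/p)^{p-1}\ge2$. The last one holds for $p=2$, and hence for all $p\ge2$, because $2.8<3^{3/2}$. For $N=\lfloor\frac13\kappa^{2/(3p+1)}\rfloor$ the right side is at most $\kappa$, so $KE_{N+1}>\varepsilon$. ∎
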